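\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}

\title{Pilot-Certified Rate-Adaptive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An imaging system that stops early never sees its own reconstruction error. How many extra measurements does it need in order to stop at the right time on every image? We answer this question exactly for acquisition along nested orthogonal bands. \emph{Pilot-Certified Rate-Adaptive Sensing} (PiRAS) takes $m\ge3$ Gaussian measurements, called pilots, before the scan. For every image, its stopping time has the law of the oracle stopping time at a random error level proportional to $1/\chi^2_{m-2}$. We prove that no rule with $m$ linear pilots has a better guarantee uniformly in the number of bands, even if it chooses the pilots adaptively during the scan. Three pilots are therefore necessary and sufficient for any nontrivial guarantee, and deciding when to stop takes exactly two more pilots than testing the error at one fixed time. For learned reconstructions, a monotone loss still requires logarithmically many pilots in the number of bands, whereas three suffice under a quantitative form of monotonicity.
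\end{abstract}

\section{Introduction}\label{sec:intro}

Many imaging systems acquire an image from coarse to fine, one frequency band at a time. Simple images are recovered after a few bands, while detailed images need many more. A system that could recognize when its reconstruction has become accurate would save measurements on the former without compromising the latter. The difficulty is that the remaining error lies in the bands that have not been measured.

\citet{yang2026} recently formulated this task as the prediction of a \emph{target stopping time}, the first step at which the reconstruction loss meets a given tolerance. Their method, CoRAS, extrapolates the residuals of the early bands and calibrates the result on fully sampled images. Its distribution-free guarantee is an average over images, and in their experiments the coverage drops below the nominal level on the most complex ones. Some limitation of this kind is unavoidable. Two images that agree on the acquired bands can differ arbitrarily elsewhere, so a rule that sees only those bands cannot stop early and be reliable on both.

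This raises a quantitative question. Suppose that the system may take a few additional linear measurements of the whole image, as a single-pixel camera does. How many are needed to locate the target stopping time for \emph{every} image, with no calibration data and no model for the decay of the residuals?

\subsection{Overview}

We call the additional measurements \emph{pilots}. At one fixed time, $m$ Gaussian pilots give a chi-square test of the loss with $m$ degrees of freedom. A stopping rule consults the same pilots at every step, and so has many chances to be misled. Our main result is that this repeated use costs exactly two degrees of freedom.

For the upper bound, we subtract the contribution of the acquired bands from the pilots. What remains is an $m$-dimensional Brownian motion whose clock is the unknown loss. The rule \emph{Pilot-Certified Rate-Adaptive Sensing} (PiRAS) stops when the loss falls below the last time this motion visits a fixed ball. That time is finite when $m\ge3$, and its reciprocal is a multiple of a $\chi^2_{m-2}$ variable. Most of our work goes into the matching lower bound. A general pilot may weight the bands unevenly, and it may be designed late in the scan from everything observed so far. We construct a random image on which this freedom gives no advantage.

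Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:method} presents PiRAS and its optimality. Section~\ref{sec:model} treats learned reconstructions, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendix.

\section{Related work}\label{sec:related}

Conformal methods calibrate a stopping rule on completed instances of a problem, in imaging \citep{yang2026} and in optimization \citep{clarke2026}. Their probability statements refer to a new instance that is exchangeable with the old ones. We take the band decomposition, the next-band residual and the target stopping time from \citet{yang2026}. In our guarantees the image is fixed, and the probability refers only to the randomness of the rule.

Estimating an error from held-out random measurements is an established idea in compressed sensing \citep{boufounos2007} and in numerical linear algebra \citep{halko2011,epperly2026}. The closest works are by \citet{malioutov2010} and \citet{ward2009}. The former show that one extra Gaussian measurement detects exact recovery, and they give a chi-square confidence bound for a fixed approximate reconstruction. The latter uses $O(\log N)$ measurements to estimate the errors of $N$ reconstructions at once, and derives a stopping rule. We show that this order is necessary for stopping along general paths with monotone loss, and we replace it by an exact constant along nested orthogonal projections.

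Union bounds over time can often be avoided. In data streams, a sketch whose size does not depend on the stream length tracks a norm up to an additive error \citep{braverman2017,blasiok2017}. Gaussian maps preserve approximate nearest neighbors in sets of bounded doubling dimension \citep{indyk2007}, and Section~\ref{sec:strong} adapts the packing argument behind that result. These techniques already lead to pilot counts that are independent of $N$, up to constant factors. To our knowledge, the exact count, the threshold at three, and the lower bound over all adaptive linear measurements are new.

Our proofs use three further ideas from elsewhere. The law of the Brownian last-exit time is due to \citet{getoor1979}. The fact that an arbitrary bounded sequence looks stationary in a window of random position and scale underlies selective prediction \citep{drucker2013,qiao2019}; we apply a version of it to the pilots. Finally, adaptivity can reduce the number of measurements in sparse recovery \citep{indyk2011}, and we limit its effect by an induction over the measurements, in the spirit of \citet{price2013}.

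\section{Stopping with pilot measurements}\label{sec:problem}

\subsection{Reconstruction paths}

Let $Y\in\R^K$ be the image, written in real orthonormal transform coordinates and scaled so that the per-pixel squared error is a squared Euclidean norm. The coordinates are partitioned into $N$ nonempty bands, which are acquired in order. Let $P_{\le t}$ be the projection onto the first $t$ bands, with $P_{\le0}=0$.

A \emph{reconstruction path} is a sequence $\hat Y(0),\ldots,\hat Y(N)$ with $P_{\le t}\hat Y(t)=P_{\le t}Y$, so that $\hat Y(N)=Y$. Its loss, and its target stopping time at level $x\ge0$, are
\[
L(t):=\|Y-\hat Y(t)\|^2,\qquad T(x):=\min\{t:L(t)\le x\}.
\]
Until Section~\ref{sec:model} we consider the \emph{raw path} $\hat Y(t)=P_{\le t}Y$. Its next-band residual
\[
I_t:=\|\hat Y(t)-\hat Y(t-1)\|^2=L(t-1)-L(t)
\]
is observed at time $t$. The system thus sees every decrement of the loss, but not the loss itself.

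\subsection{Pilot rules}

A \emph{pilot} is a measurement $\langle a,Y\rangle$ with an arbitrary vector $a\in\R^K$. At each time $t=0,\ldots,N$, a rule sees $\hat Y(t)$, may take some pilots, and then stops or continues. Each choice can be any measurable function of the earlier observations and of private randomness. The path itself does not depend on the pilots. An \emph{$m$-pilot rule} takes at most $m$ pilots in total, and we denote its stopping time by $U\le N$.

Fix a target level $c>0$, a slack $\lambda>1$, and error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$. We call a rule \emph{accurate} if, for every image $Y$,
\begin{equation}\label{eq:accurate}
\Pp\{L(U)>c\}\le\alpha
\qquad\text{and}\qquad
\Pp\{U>T(c/\lambda)\}\le\beta .
\end{equation}
The first condition is error control for each individual image. The second says that the rule is unlikely to acquire more bands than an oracle with the stricter target $c/\lambda$. We exclude $\alpha+\beta\ge1$ because a coin toss between $U=0$ and $U=N$ would then be accurate.

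\subsection{Testing at a fixed time}

Our benchmark is the simpler task of checking the loss at one prescribed time $t$. We call a test accurate if it accepts with probability at most $\alpha$ whenever $L(t)>c$, and with probability at least $1-\beta$ whenever $L(t)\le c/\lambda$. Let $F_d$, $f_d$ and $q_d$ be the distribution function, density and quantile function of $\chi^2_d$, and define
\[
\lambda_d:=q_d(1-\beta)/q_d(\alpha).
\]

\begin{proposition}[Fixed-time benchmark]\label{prop:fixed}
Accurate $m$-pilot tests exist for all band structures and all $t$ if and only if $m\ge1$ and $\lambda\ge\lambda_m$.
\end{proposition}

The optimal test is the familiar one \citep{malioutov2010}. Let $G\in\R^{m\times K}$ have independent standard normal entries, measure $GY$, and form the \emph{pilot residual}
\begin{equation}\label{eq:Z}
Z_t:=GY-G\hat Y(t).
\end{equation}
Then $\|Z_t\|^2\sim L(t)\chi^2_m$, and the test accepts if $\|Z_t\|^2\le c\,q_m(\alpha)$. Running it at level $\alpha/N$ at every step gives an accurate stopping rule with slack $q_m(1-\beta)/q_m(\alpha/N)$. For a fixed slack, this union bound uses $O(\log N)$ pilots. The next section removes the dependence on $N$.

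\section{PiRAS: Pilot-Certified Rate-Adaptive Sensing}\label{sec:method}

\subsection{The last-exit rule}

Because the bands are orthogonal, the increments of $Z_t$ are independent, and
\begin{equation}\label{eq:BM}
(Z_0,\ldots,Z_N)\overset{d}{=}(B_{L(0)},\ldots,B_{L(N)}),
\end{equation}
where $B$ is a standard Brownian motion in $\R^m$. Acquisition runs this motion backward from an unknown starting time. Since the gaps $I_t$ between the observation times are known, the system can simulate the motion between the observations, and also beyond the first one.

Let $m\ge3$, and set $r:=c\,q_{m-2}(\alpha)$ and $\mathcal B:=\{z\in\R^m:\|z\|^2\le r\}$. Define
\[
\pi_0:=\min\bigl\{1,(r/\|Z_0\|^2)^{m/2-1}\bigr\},
\]
with the convention $r/0=\infty$. For $t\ge1$, let $\pi_t$ be the probability that a Brownian bridge of duration $I_t$ from $Z_t$ to $Z_{t-1}$ meets $\mathcal B$. A bridge of duration zero is a single point. PiRAS measures $GY$ before the scan and, on reaching time $t$, stops with probability $\pi_t$. Note that $\pi_N=1$.

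\begin{theorem}[Exact stopping law]\label{thm:exact}
For every image and every band structure, the stopping time of PiRAS satisfies
\begin{equation}\label{eq:law}
\Pp\{U\le t\}=F_{m-2}\bigl(r/L(t)\bigr),\qquad t=0,\ldots,N.
\end{equation}
Equivalently, $U\overset{d}{=}T(r/\chi^2_{m-2})$. In particular, PiRAS is accurate whenever $\lambda\ge\lambda_{m-2}$.
\end{theorem}

PiRAS therefore behaves like an oracle whose target level is drawn from a known distribution. That distribution is the same for simple and complex images, and it does not depend on $N$ or $K$.

The bridge probabilities are needed only to attain the optimal constant. The threshold rule
\[
U^\circ:=\min\{t:\|Z_t\|^2\le c\,q_{m-2}(\alpha)\}
\]
never stops before PiRAS, so it also satisfies the first condition in \eqref{eq:accurate}. By considering the single time $T(c/\lambda)$, we see that it satisfies the second whenever $\lambda\ge q_m(1-\beta)/q_{m-2}(\alpha)$. In other words, the fixed-time test may be repeated at every step once its threshold is computed with two fewer degrees of freedom.

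The proof of Theorem~\ref{thm:exact} uses only the orthogonality of the increments of the path. It therefore also covers a band order that is chosen from the acquired data, and a reconstruction that fills the missing bands from one fixed prediction. If the pilots carry independent $\mathcal N(0,\sigma^2)$ noise, the same proof gives \eqref{eq:law} for $t<N$ with $L(t)+\sigma^2$ in place of $L(t)$.

\subsection{Optimality among all pilot rules}

Brownian motion is recurrent in one and two dimensions, so the construction above fails for $m\le2$. This says nothing yet about other pilots or other rules. The following theorem, our main result, covers all of them.

\begin{theorem}[Optimality]\label{thm:lower}
Suppose that $m\le2$, or that $m\ge3$ and $\lambda<\lambda_{m-2}$. Then there is an $N_0$ such that no $m$-pilot rule is accurate for any band structure with $N\ge N_0$ bands. This remains true, with $N_0$ depending on $g$, if the deadline $T(c/\lambda)$ in \eqref{eq:accurate} is extended to $g(T(c/\lambda))$ for any fixed integer-valued function $g(t)\ge t$.
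\end{theorem}

With two pilots, for instance, a rule that controls the error on every image cannot even promise to stop by time $2^{T(c/\lambda)}$, however large $\lambda$ is. Combining Proposition~\ref{prop:fixed} with Theorems~\ref{thm:exact} and~\ref{thm:lower} gives the exact cost of stopping.

\begin{corollary}[Two extra measurements]\label{cor:two}
Let $m_{\rm test}$ and $m_{\rm stop}$ be the smallest numbers of pilots for which accurate tests and accurate stopping rules, respectively, exist for all band structures. For every admissible $(\alpha,\beta,\lambda)$,
\[
m_{\rm stop}=m_{\rm test}+2=\min\{d\ge1:\lambda_d\le\lambda\}+2 .
\]
\end{corollary}

To prove Theorem~\ref{thm:lower}, we place a uniformly random number of equal-energy blocks in nested windows of random positions and scales, and we cover each window with faint noise. The noise prevents a bounded number of pilots from locating the later windows. The random scales then make the pilots respond almost identically to all the remaining blocks. As a result, the posterior density of the remaining energy $x$ at the moment of stopping is close to a mixture of the functions $x^{-m/2}e^{-y/(2x)}$. For $m\ge3$ these are, after normalization, the densities of $y/\chi^2_{m-2}$. For $m\le2$ they are not integrable.

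Table~\ref{tab:slack} shows the size of the effect. With 32 pilots, the number of samples in one column of a $32\times32$ image, the optimal slack is below two.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrrrr}
\toprule
Number of pilots $m$ & 2 & 3 & 4 & 6 & 12 & 32\\
\midrule
Optimal test at one fixed time & 21.9 & 10.7 & 7.31 & 4.83 & 2.94 & 1.91\\
Optimal stopping, uniformly in $N$ & $\infty$ & 171 & 21.9 & 7.31 & 3.29 & 1.95\\
Union bound with $N=100$ & 2301 & 257 & 85.7 & 27.9 & 8.38 & 3.32\\
\bottomrule
\end{tabular}
\caption{Slack $\lambda$ at $\alpha=\beta=0.1$, computed from chi-square quantiles.}
\label{tab:slack}
\end{table}

\section{Model-based stopping times}\label{sec:model}

We now let a reconstruction model fill in the missing bands. The rule treats the model as a black box and sees only its outputs. Accuracy over a class of paths means that \eqref{eq:accurate} holds for every image and every path in the class.

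\subsection{Monotone losses}

The guarantees of \citet{yang2026} assume that the loss is nonincreasing. Our next result shows that this assumption does not allow a bounded number of pilots.

\begin{theorem}[Logarithmic lower bound]\label{thm:monotone}
Let $\gamma:=1-\alpha-\beta$ and $m\ge1$. Suppose that, for every structure with $N$ bands, some $m$-pilot rule is accurate over all paths with nonincreasing loss. Then
\[
N\le\frac{2(m+1)}{\gamma}\,\lambda^{m/2}e^{m/\gamma}.
\]
\end{theorem}

The union bound applies to every path. For fixed $(\alpha,\beta,\lambda)$, the optimal number of pilots under monotonicity alone is therefore of order $\log N$, with or without adaptivity.

\subsection{Strongly monotone losses}\label{sec:strong}

The paths behind Theorem~\ref{thm:monotone} move a long way while their loss barely changes. The following condition excludes this behavior.

\begin{assumption}\label{ass:strong}
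For a constant $\kappa\ge1$ and all $s\le t$,
\[
\|\hat Y(s)-\hat Y(t)\|^2\le\kappa\{L(s)-L(t)\}.
\]
\end{assumption}

The raw path satisfies Assumption~\ref{ass:strong} with $\kappa=1$. A posterior-mean reconstruction satisfies it in expectation with $\kappa=1$, although not necessarily for each image. Since the condition involves the unobserved loss, we design a rule whose error control does not depend on it.

Call a time $t$ \emph{new} if $\|\hat Y(t)-\hat Y(s)\|^2>c/\lambda$ for every new time $s<t$. Call a new time $t$ \emph{eligible} if, for every $R\ge\sqrt c$,
\begin{equation}\label{eq:eligible}
\#\bigl\{\text{new }s\le t:\|\hat Y(s)-\hat Y(t)\|\le2R\bigr\}\le17\kappa\lambda R^2/c .
\end{equation}
Both properties can be checked from the path up to time $t$. With $Z_t$ as in \eqref{eq:Z}, let $\tilde U$ be the first eligible time at which
\[
\|Z_t\|^2\le\tilde r:=\frac{cm}{e}\Bigl(\frac{\alpha}{51\kappa\lambda}\Bigr)^{2/m},
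\]
and let $\tilde U=N$ if there is no such time.

\begin{theorem}[Validity for every model]\label{thm:strong}
Let $m\ge3$. For every image and every reconstruction path, $\Pp\{L(\tilde U)>c\}\le\alpha$. If the path satisfies Assumption~\ref{ass:strong} and
\begin{equation}\label{eq:slack}
\lambda\ge\Bigl(\frac{4e\,q_m(1-\beta)}{m}\Bigr)^{m/(m-2)}\Bigl(\frac{51\kappa}{\alpha}\Bigr)^{2/(m-2)},
\end{equation}
then also $\Pp\{\tilde U>T(c/\lambda)\}\le\beta$.
\end{theorem}

Three pilots are thus necessary and sufficient for a finite slack under Assumption~\ref{ass:strong}. The constants in \eqref{eq:slack} are not optimized. The exponent of $\alpha$ is optimal by Theorem~\ref{thm:lower}, because $\lambda_{m-2}$ is of order $\alpha^{-2/(m-2)}$ as $\alpha\to0$.

\section{Discussion}\label{sec:discussion}

We determined how many linear measurements are needed to locate the raw target stopping time of every image. The answer is two more than a single test of the loss requires, and Gaussian pilots taken before the scan attain it. For learned reconstructions, the cost depends on how far the path can move for a given reduction in loss.

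These results have several limitations. The pilots mix all the bands, which requires more flexible hardware than Fourier sampling alone, and we have not evaluated the rules on real acquisitions. Theorem~\ref{thm:lower} concerns guarantees that are uniform in the number of bands and in the energy of the image. The value of $N_0$ from our proof is enormous, and better rules may exist for moderate $N$ or for images of bounded energy. We also bound the number of pilots on every run, and a bound on their expected number could lead to a different answer.

Pilots and calibration data carry different information. CoRAS needs no additional measurements and exploits regularities in the image population, while PiRAS protects each image against an error that the acquired bands do not reveal. Finding the best rule that has access to both remains open.

\begin{thebibliography}{99}

\bibitem[B{\l}asiok et~al.(2017)]{blasiok2017}
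J.~B{\l}asiok, J.~Ding, and J.~Nelson. Continuous monitoring of $\ell_p$ norms in data streams. arXiv:1704.06710, 2017.

\bibitem[Boufounos et~al.(2007)]{boufounos2007}
P.~Boufounos, M.~F. Duarte, and R.~G. Baraniuk. Sparse signal reconstruction from noisy compressive measurements using cross validation. In \emph{IEEE Workshop on Statistical Signal Processing}, 2007.

\bibitem[Braverman et~al.(2017)]{braverman2017}
V.~Braverman, S.~R. Chestnut, N.~Ivkin, J.~Nelson, Z.~Wang, and D.~P. Woodruff. BPTree: An $\ell_2$ heavy hitters algorithm using constant memory. In \emph{PODS}, 2017.

\bibitem[Burkholder(1973)]{burkholder1973}
D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1:19--42, 1973.

\bibitem[Clarke and Stellato(2026)]{clarke2026}
S.~Clarke and B.~Stellato. Conformal prediction for early stopping in mixed integer optimization. arXiv:2602.01476, 2026.

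\bibitem[Drucker(2013)]{drucker2013}
A.~Drucker. High-confidence predictions under adversarial uncertainty. \emph{ACM Transactions on Computation Theory}, 5(3), 2013.

\bibitem[Epperly et~al.(2026)]{epperly2026}
E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

\bibitem[Getoor(1979)]{getoor1979}
R.~K. Getoor. The Brownian escape process. \emph{Annals of Probability}, 7:864--867, 1979.

\bibitem[Halko et~al.(2011)]{halko2011}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53:217--288, 2011.

\bibitem[Indyk and Naor(2007)]{indyk2007}
P.~Indyk and A.~Naor. Nearest-neighbor-preserving embeddings. \emph{ACM Transactions on Algorithms}, 3(3), 2007.

\bibitem[Indyk et~al.(2011)]{indyk2011}
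P.~Indyk, E.~Price, and D.~P. Woodruff. On the power of adaptivity in sparse recovery. In \emph{FOCS}, 2011.

\bibitem[Malioutov et~al.(2010)]{malioutov2010}
D.~M. Malioutov, S.~R. Sanghavi, and A.~S. Willsky. Sequential compressed sensing. \emph{IEEE Journal of Selected Topics in Signal Processing}, 4:435--444, 2010.

\bibitem[M\"orters and Peres(2010)]{morters2010}
P.~M\"orters and Y.~Peres. \emph{Brownian Motion}. Cambridge University Press, 2010.

\bibitem[Price and Woodruff(2013)]{price2013}
E.~Price and D.~P. Woodruff. Lower bounds for adaptive sparse recovery. In \emph{SODA}, 2013.

\bibitem[Qiao and Valiant(2019)]{qiao2019}
M.~Qiao and G.~Valiant. A theory of selective prediction. In \emph{COLT}, 2019.

\bibitem[Ward(2009)]{ward2009}
R.~Ward. Compressed sensing with cross validation. \emph{IEEE Transactions on Information Theory}, 55:5773--5782, 2009.

\bibitem[Yang and Zhang(2026)]{yang2026}
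J.~Yang and Y.~Zhang. Conformalized rate-adaptive sensing. arXiv:2607.26887, 2026.

\end{thebibliography}

\clearpage
\appendix

\section{Auxiliary results}

Throughout the appendix, $\varphi(\cdot\,;\Gamma)$ is the centered Gaussian density with covariance $\Gamma$, and the norm of a matrix is its operator norm.

\subsection{Adaptive measurements of a Gaussian vector}

An \emph{adaptive scheme} applied to $X\in\R^{K'}$ returns $z_p=\langle a_p,X\rangle$ for $p=1,\ldots,m$, where $a_p$ is a measurable function of $z_{<p}=(z_1,\ldots,z_{p-1})$. Let $A(z)$ be the matrix with rows $a_p^\top$. For a positive-definite matrix $\Sigma_0$, we call the scheme \emph{$\Sigma_0$-normalized} if $A(z)\Sigma_0A(z)^\top=\Id$ for all $z$.

Any deterministic procedure that makes at most $m\le K'$ adaptive linear measurements can be simulated from such a scheme. To do so, apply Gram--Schmidt to each requested vector, skip requests that lie in the span of earlier ones, and add further orthonormal rows at the end.

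\begin{lemma}\label{lem:gauss}
Apply a normalized scheme to $X\sim\mathcal N(\mu,\Sigma)$, where $\Sigma\succ0$. The conditional law of $z_p$ given $z_{<p}$ is the one obtained by treating $a_1,\ldots,a_p$ as fixed vectors. Consequently, $z$ has density
\[
z\longmapsto\varphi\bigl(z-A(z)\mu;\,A(z)\Sigma A(z)^\top\bigr).
\]
\end{lemma}

\begin{proof}
We claim that, given $z_1,\ldots,z_p$, the law of $X$ is $\mathcal N(\mu,\Sigma)$ conditioned on the $p$ realized linear constraints. This is trivial for $p=0$. Given $z_{<p}$, the vector $a_p$ is constant, so conditioning on $z_p$ adds one fixed linear constraint. The claim follows by induction and gives the first assertion. Multiplying the conditional densities gives the second.
\end{proof}

\subsection{Averages at a random scale}

Let $W$ be an interval of integers whose length is a multiple of $b^\ell$. A \emph{$(b,\ell)$-random subinterval} $D$ of $W$ is drawn as follows: choose $l$ uniformly from $\{0,\ldots,\ell-1\}$, cut $W$ into $b^l$ equal intervals, and choose one of them uniformly. The \emph{parts} of $D$ are its $b$ equal subintervals.

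\begin{lemma}\label{lem:flat}
Let $b\ge2$, $\delta\in(0,1)$ and $\ell\ge72b^3/\delta^5$. Let $f:W\to\R$ have average absolute value at most one. With probability at least $1-\delta$, the average of $f$ over every part of $D$ is within $\delta$ of its average over $D$.
\end{lemma}

\begin{proof}
Choose a point of $W$ uniformly, and let $M_l$ be the average of $f$ over the level-$l$ interval that contains it. Then $M_0,\ldots,M_\ell$ is a martingale with $\E|M_l|\le1$. For every such martingale and every $x>0$, the weak-type inequality for the square function \citep{burkholder1973} states that
\[
\Pp\Bigl\{\sum_l(M_{l+1}-M_l)^2>x^2\Bigr\}\le3/x .
\]
The expected number of $l$ with $|M_{l+1}-M_l|>\delta$ is therefore at most $3\ell/x+x^2/\delta^2$. If an interval has a part that violates the conclusion, a uniform point of the interval falls in that part with probability $1/b$. Hence the failure probability is at most $b\{3/x+x^2/(\ell\delta^2)\}$. Taking $x=6b/\delta$ makes this at most $\delta$.
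\end{proof}

\section{Technical proofs}

\subsection{Proof of Proposition~\ref{prop:fixed}}

\begin{proof}
The chi-square test accepts with probability $F_m(c\,q_m(\alpha)/L(t))$, which proves sufficiency. For necessity, take $t=0$. Without pilots, the acceptance probability does not depend on $Y$, which is incompatible with $\alpha+\beta<1$.

Let $m\ge1$, draw $Y\sim\mathcal N(0,x\,\Id/K)$, and condition on the private randomness of the test. By Lemma~\ref{lem:gauss}, the $(\Id/K)$-normalized pilots have law $\mathcal N(0,x\,\Id)$. Moreover, $L(0)\to x$ in probability as $K\to\infty$. The Neyman--Pearson lemma, applied to $x_1>c$ and $x_2<c/\lambda$, gives $1-\beta\le F_m(x_1q_m(\alpha)/x_2)$ in this limit. Letting $x_1\downarrow c$ and $x_2\uparrow c/\lambda$ yields $\lambda\ge\lambda_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

\begin{proof}
The vectors $\hat Y(t)-\hat Y(t-1)$ are mutually orthogonal. Hence the increments $Z_{t-1}-Z_t$ are independent with laws $\mathcal N(0,I_t\Id)$. Since $Z_N=0$, this proves \eqref{eq:BM}.

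Call the restriction of $B$ to $[L(0),\infty)$ piece $0$, and its restriction to $[L(t),L(t-1)]$ piece $t$. Given $B_{L(0)},\ldots,B_{L(N)}$, the pieces are independent. Piece $0$ is a Brownian motion started at $B_{L(0)}$, and the others are Brownian bridges. For $m\ge3$, a Brownian motion started at $z$ meets $\mathcal B$ with probability $\min\{1,(r/\|z\|^2)^{m/2-1}\}$ \citep[Chapter~3]{morters2010}. Thus $U$ has the same law as the smallest index of a piece that meets $\mathcal B$, and
\[
\Pp\{U\le t\}=\Pp\{B_u\in\mathcal B\text{ for some }u\ge L(t)\}.
\]
This probability is one if $L(t)=0$. Otherwise, put $x=r/L(t)$. By the Markov property at time $L(t)$, it equals
\[
F_m(x)+\int_x^\infty(x/y)^{m/2-1}f_m(y)\,dy=F_m(x)+2f_m(x).
\]
The right side vanishes at $x=0$ and has derivative $(m-2)f_m(x)/x=f_{m-2}(x)$. It therefore equals $F_{m-2}(x)$, which is the formula of \citet{getoor1979}. This proves \eqref{eq:law}.

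If $T(c)=0$, then $L(U)\le c$ always. Otherwise, \eqref{eq:law} at $t=T(c)-1$ gives $\Pp\{L(U)>c\}\le F_{m-2}(r/c)=\alpha$. At $t=T(c/\lambda)$ it gives $\Pp\{U>t\}\le1-F_{m-2}(\lambda q_{m-2}(\alpha))$, which is at most $\beta$ when $\lambda\ge\lambda_{m-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We may assume that $m\ge1$. It suffices to find one $N$ such that no $m$-pilot rule is accurate for $N$ bands of one coordinate each. To see this, set $s_0=0$ and $s_j=g(s_{j-1})+1$. Suppose that a rule for at least $s_N$ bands is accurate with the extended deadline. Apply it to images supported on one coordinate in each of the bands $s_1,\ldots,s_N$, and report $U'=\max\{j\le N:s_j\le U\}$. This is an $m$-pilot rule for the reduced problem, with the same loss at stopping. If $T'$ is the reduced target stopping time, then the original one is $s_{T'}$, and $U\le g(s_{T'})$ implies $U'\le T'$. So the reduced rule is accurate.

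Let $n\ge2$ be an integer with $\sqrt n\ge3\lambda$, and put
\[
h:=c/\sqrt n,\qquad k:=n^2,\qquad\eta:=h/(k+1),\qquad M:=\max\{m,2n(k+1)^3\}.
\]
We also use a tolerance $\delta\in(0,1)$, chosen in Step~4 as a function of $m$ and $n$, and weights $w_1,w_2>0$ with $w_1+w_2=1$, chosen in Step~5.

\medskip\noindent\emph{Step 1: the random image.}
Set $b_k=2$. For $j=k,\ldots,1$, define
\[
\ell_j=\lceil72b_j^3/\delta^5\rceil,\qquad b_{j-1}=2b_j^{\ell_j}.
\]
Let $N=Mb_1^{\ell_1}$ and $W_0=\{1,\ldots,N\}$. For $j=1,\ldots,k$, let $D_j$ be a $(b_j,\ell_j)$-random subinterval of $W_{j-1}$, and let $J_j$ and $W_j$ be its left and right halves.

By induction, $|W_{j-1}|$ is a multiple of $Mb_j^{\ell_j}$. The construction is therefore well defined, and every interval has length at least $M$. For $j<k$, the parts of $D_j$ cut $W_j$ into $b_j/2=b_{j+1}^{\ell_{j+1}}$ equal intervals, so each part of $D_{j+1}$ is a union of parts of $D_j$. It follows that
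\begin{equation}\label{eq:union}
J_l\text{ and }W_l\text{ are unions of parts of }D_j\text{ whenever }l\ge j .
\end{equation}
Put $t_j=\min W_j-1$. Then $0=t_0<t_1<\cdots<t_k$ and $J_j\subset(t_{j-1},t_j]$.

For a set $W$, let $\Theta_W$ be the diagonal matrix with entries $\one\{s\in W\}/|W|$. Let $H$ be uniform on $\{1,\ldots,k\}$ and independent of the intervals. Given $H$ and the intervals, draw
\[
Y\sim\mathcal N\Bigl(0,\ \eta\sum_{j=0}^k\Theta_{W_j}+h\sum_{j=1}^H\Theta_{J_j}\Bigr).
\]
The conditional mean of $L(t_i)$ lies between $h(H-i)_+$ and $h(H-i)_++h$. The coordinate variances sum to at most $h(k+1)$, and each is at most $h(k+1)/M$. So the conditional variance of $L(t_i)$ is at most $2h^2(k+1)^2/M$. By Chebyshev's inequality and a union bound, with probability at least $1-1/n$,
\begin{equation}\label{eq:conc}
h\{(H-i)_+-1\}\le L(t_i)\le h\{(H-i)_++2\},\qquad i=0,\ldots,k.
\end{equation}

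\medskip\noindent\emph{Step 2: the number of remaining blocks.}
Let $S=\min\{i:U\le t_i\}$, with $S=k+1$ if there is no such $i$. Put $V=H-S$, and define
\[
\psi(u):=w_1\one\{h(u-1)>c\}+w_2\one\{h(u+3)\le c/\lambda\},\qquad u\in\mathbb Z.
\]
Suppose that \eqref{eq:conc} holds and $H>n$. If $h(V-1)>c$, then $L(U)\ge L(t_S)>c$. If $h(V+3)\le c/\lambda$, then $V<H$, so $S\ge1$ and
\[
L(t_{S-1})\le h\max\{V+3,2\}\le c/\lambda .
\]
In that case $T(c/\lambda)\le t_{S-1}<U$. Since $\Pp\{H\le n\}=1/n$, every accurate rule satisfies
\begin{equation}\label{eq:upperpsi}
\E\psi(V)\le w_1\alpha+w_2\beta+2/n .
\end{equation}

For $y\ge0$, let $\nu_y$ be the probability distribution on $\{1,\ldots,n\}$ with
\[
\nu_y(u)\propto u^{-m/2}e^{-y/(2hu)},
\]
and define
\[
\rho_n:=\min\Bigl\{w_1,\ w_2,\ \inf_{y\ge0}\sum_{u=1}^n\psi(u)\nu_y(u)\Bigr\}.
\]
Steps 3 and 4 show that, for a suitable $\delta$, every $m$-pilot rule satisfies
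\begin{equation}\label{eq:key}
\E\bigl[\{\psi(H-i)-\rho_n\}\one\{S=i\}\bigm|i<H\le i+n\bigr]\ge-1/n^2,\qquad 0\le i\le k-n .
\end{equation}
Each conditioning event has probability $1/n$, and there are at most $n^2$ values of $i$. So the event $\{1\le V\le n,\ S\le k-n\}$ contributes at least $-1/n$ to $\E\psi(V)-\rho_n$. The event $\{1\le V\le n,\ S>k-n\}$ implies $H>k-n$, so it also contributes at least $-1/n$. Finally, $\psi(u)\ge\rho_n$ for $u\le0$ and for $u>n$. Together with \eqref{eq:upperpsi}, this shows that an accurate rule can exist only if
\begin{equation}\label{eq:final}
\rho_n\le w_1\alpha+w_2\beta+4/n .
\end{equation}

\medskip\noindent\emph{Step 3: the normalized pilots are bounded in probability.}
To prove \eqref{eq:key}, fix $i$. Condition on the event $\{i<H\le i+n\}$, on the private randomness of the rule, on $D_1,\ldots,D_i$, and on $Y_1,\ldots,Y_{t_i}$. All probabilities in Steps 3 and 4 are conditional in this way.

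On this event, the variances of $Y_1,\ldots,Y_{t_i}$ depend only on $D_1,\ldots,D_i$. Hence $u:=H-i$ is uniform on $\{1,\ldots,n\}$ and independent of $\omega:=(D_{i+1},\ldots,D_k)$, which is still generated from $W_i$ as in Step~1. Given $(u,\omega)$, the vector $X=(Y_s)_{s>t_i}$ is centered Gaussian with covariance
\[
\Sigma_{u,\omega}=\Sigma_0+\eta\sum_{j=i+1}^k\Theta_{W_j}+h\sum_{j=i+1}^{i+u}\Theta_{J_j},
\qquad
\Sigma_0:=\eta\sum_{j=0}^i\Theta_{W_j},
\]
where all matrices are restricted to the coordinates $s>t_i$. The matrix $\Sigma_0$ is fixed and positive definite, and $\Sigma_0\succeq\eta\Theta_{W_i}$.

Through time $t_i$, the rule makes at most $m$ adaptive linear measurements of $X$, whose dimension is at least $M\ge m$. Replace them by a $\Sigma_0$-normalized scheme with output $z\in\R^m$. The event $\{S=i\}$ is then determined by $z$. By Lemma~\ref{lem:gauss}, the density of $z$ given $(u,\omega)$ is $\varphi(z;\Gamma)$, where
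\[
\Gamma=\Gamma_{u,\omega}(z):=A(z)\Sigma_{u,\omega}A(z)^\top\succeq\Id .
\]
This density is at most one, and the same holds for the density of $z_{\le p}=(z_1,\ldots,z_p)$. Therefore, for every nonnegative function $\Phi$, every $0\le p\le m$ and every $R>0$,
\begin{equation}\label{eq:decouple}
\E\bigl[\Phi(z_{\le p},u,\omega)\one\{\|z_{\le p}\|\le R\}\bigr]
\le(2R)^p\sup_{x\in\R^p}\E\,\Phi(x,u,\omega).
\end{equation}
On the right side, the pilot values are fixed, so they no longer depend on $(u,\omega)$.

Next, $\E[\Theta_{D_j}\mid W_{j-1}]=\Theta_{W_{j-1}}$ and $\Theta_{J_j}+\Theta_{W_j}=2\Theta_{D_j}$. By induction, both $\E\Theta_{J_j}$ and $\E\Theta_{W_j}$ are at most $2^{j-i}\Theta_{W_i}\preceq2^{j-i}\Sigma_0/\eta$ for $j>i$. Summing over $j$ gives
\[
\E\Sigma_{u,\omega}\preceq C_1\Sigma_0,\qquad C_1:=2^{k+1}(k+3).
\]
Let $\Gamma_{<p}$ be the leading $(p-1)\times(p-1)$ block of $\Gamma$, and let $\zeta=(\Gamma_{1p},\ldots,\Gamma_{p-1,p})^\top$. Given $(z_{<p},u,\omega)$, the variable $z_p$ has mean $\zeta^\top\Gamma_{<p}^{-1}z_{<p}$ and variance $\Gamma_{pp}-\zeta^\top\Gamma_{<p}^{-1}\zeta\ge0$. By the Cauchy--Schwarz inequality and $\Gamma_{<p}\succeq\Id$, its second moment is at most $\Gamma_{pp}(1+\|z_{<p}\|^2)$. Here $\Gamma_{pp}=a_p^\top\Sigma_{u,\omega}a_p$, where $a_p$ depends only on $z_{<p}$ and satisfies $a_p^\top\Sigma_0a_p=1$. Thus \eqref{eq:decouple} gives
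\[
\E\bigl[z_p^2\,\one\{\|z_{<p}\|\le R\}\bigr]\le(1+R^2)(2R)^{p-1}C_1 .
\]
By Markov's inequality and induction on $p$, there is a radius $R$ such that
\begin{equation}\label{eq:tight}
\Pp\{\|z\|>R\}\le1/(2n^2).
\end{equation}
This radius depends only on $m$ and $n$. In particular, it does not depend on $\delta$, on the rule, or on the conditioning.

\medskip\noindent\emph{Step 4: the posterior of $u$.}
For $W\subseteq W_i$, write $Q_W=A(z)\Theta_WA(z)^\top$. The $(p,p')$ entry of $\eta Q_W$ is the average over $s\in W$ of $\eta A_{ps}(z)A_{p's}(z)$. Since $\eta Q_{W_i}\preceq\Id$, the Cauchy--Schwarz inequality shows that this function of $s$ has average absolute value at most one on $W_i$.

Call $(z,\omega)$ \emph{flat} if the conclusion of Lemma~\ref{lem:flat} holds on $D_{i+1}$ for all $m^2$ of these functions. This property does not involve $u$. For each fixed $z$, it fails with probability at most $m^2\delta$. By \eqref{eq:decouple},
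\begin{equation}\label{eq:notflat}
\Pp\{\|z\|\le R,\ (z,\omega)\text{ is not flat}\}\le(2R)^mm^2\delta .
\end{equation}

Suppose that $(z,\omega)$ is flat and $\|z\|\le R$. Put $Q=Q_{D_{i+1}}$ and $\Gamma_0=\Id+(k-i)\eta Q$. By \eqref{eq:union}, the matrices $Q_{J_j}$ and $Q_{W_j}$ are within $m\delta/\eta$ of $Q$ for all $j>i$. Hence, for $u=1,\ldots,n$,
\[
\|\Gamma_{u,\omega}(z)-(\Gamma_0+huQ)\|\le C_2\delta,\qquad C_2:=m\{k+n(k+1)\}.
\]
Any two matrices $\Gamma,\Gamma'\succeq\Id$ satisfy
\[
|\log\varphi(z;\Gamma)-\log\varphi(z;\Gamma')|\le\tfrac12(m+\|z\|^2)\|\Gamma-\Gamma'\|.
\]
The posterior of $u$ given $(z,\omega)$ is proportional to $\varphi(z;\Gamma_{u,\omega}(z))$. At every $u$, it is therefore at least $e^{-(m+R^2)C_2\delta}$ times the probability distribution proportional to
\[
\varphi(z;\Gamma_0+huQ)=\int_{\R^m}\varphi(z-Q^{1/2}x;\Gamma_0)\,(2\pi hu)^{-m/2}e^{-\|x\|^2/(2hu)}\,dx .
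\]
This identity holds even when $Q$ is singular, and it shows that the latter distribution is a mixture of the distributions $\nu_y$. Consequently,
\[
\E[\psi(u)\mid z,\omega]\ge\rho_n-(m+R^2)C_2\delta .
\]

For all other $(z,\omega)$, we use $\psi(u)-\rho_n\ge-1$. Since $\{S=i\}$ is determined by $z$, the bounds \eqref{eq:tight} and \eqref{eq:notflat} give
\[
\E\bigl[\{\psi(u)-\rho_n\}\one\{S=i\}\bigr]\ge-\frac1{2n^2}-\bigl\{(2R)^mm^2+(m+R^2)C_2\bigr\}\delta .
\]
Choose $\delta=\delta(m,n)$ so that the right side is at least $-1/n^2$. Averaging over the conditioning variables proves \eqref{eq:key}, and hence \eqref{eq:final}.

\medskip\noindent\emph{Step 5: the limit of $\rho_n$.}
It remains to choose the weights so that \eqref{eq:final} fails for large $n$.

Suppose first that $m\le2$, and take $w_1=w_2=1/2$. Then $\psi=1/2$ outside $\mathcal M:=\{u:\sqrt n/\lambda-3<u\le\sqrt n+1\}$. Since $u\nu_y(u)$ is nondecreasing in $u$, for large $n$ we have
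\[
\sup_{y\ge0}\nu_y(\mathcal M)\le\frac{\sum_{u\in\mathcal M}1/u}{\sum_{\sqrt n+1<u\le n}1/u}=O(1/\log n).
\]
Thus $\rho_n\to1/2>(\alpha+\beta)/2$, and \eqref{eq:final} fails.

Suppose now that $m\ge3$, and define
\[
\Psi(x):=w_1F_{m-2}(x)+w_2\{1-F_{m-2}(\lambda x)\},\qquad x\in[0,\infty].
\]
Let $y_n\to y\in[0,\infty]$. If $0<y<\infty$, the law of $hu$ under $\nu_{y_n}$ converges weakly to the law with density proportional to $x^{-m/2}e^{-y/(2x)}$ on $(0,\infty)$. Indeed, $h\to0$ and $hn\to\infty$, and the terms of the Riemann sums are dominated by a constant multiple of the integrable function $\min\{1,x^{-m/2}\}$. The limit is the law of $y/\chi^2_{m-2}$, so
\[
\sum_u\psi(u)\nu_{y_n}(u)\to\Psi(y/c).
\]
The family $\nu_y$ has monotone likelihood ratio and is stochastically increasing in $y$. Comparison with a fixed $y$ therefore shows that the lower limit of this sum is at least $w_2=\Psi(0)$ if $y_n\to0$, and at least $w_1=\Psi(\infty)$ if $y_n\to\infty$. Passing to subsequences, we obtain $\liminf_n\rho_n\ge\min\Psi$.

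Put $q=q_{m-2}(\alpha)$, and choose the weights so that $w_1/w_2=\lambda f_{m-2}(\lambda q)/f_{m-2}(q)$. The ratio $f_{m-2}(\lambda x)/f_{m-2}(x)$ is decreasing in $x$, so $\Psi'$ is negative before $q$ and positive after it. Because $\lambda<\lambda_{m-2}$,
\[
\min\Psi=w_1\alpha+w_2\{1-F_{m-2}(\lambda q)\}>w_1\alpha+w_2\beta .
\]
Again \eqref{eq:final} fails for large $n$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:monotone}}

\begin{proof}
Fix $x\in(0,c/\lambda)$ and $\varepsilon>0$ with $x+N\varepsilon<c/\lambda$. Let each of the first $N-1$ bands be a single coordinate equal to $\sqrt\varepsilon$, and let the last band be $X\in\R^{K'}$. Draw $\xi_0,\ldots,\xi_{N-1}$ independently from $\mathcal N(0,(c-x)\Id/K')$. We define laws $\Pp_0,\ldots,\Pp_{N-1}$ and $\Pp_\infty$ as follows.

Under $\Pp_t$, draw $X\sim\mathcal N(\xi_t,x\,\Id/K')$, and let the reconstruction at time $s<N$ fill the last band with $\xi_{\min\{s,t\}}$. Under $\Pp_\infty$, draw $X\sim\mathcal N(0,c\,\Id/K')$ independently of the $\xi_s$, and fill the last band with $\xi_s$. In both cases, the other missing bands are filled with zeros.

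Under $\Pp_t$, as $K'\to\infty$, the quantity $L(s)-\varepsilon(N-1-s)$ converges in probability to $2c-x$ for $s<t$, and to $x$ for $t\le s<N$. With probability tending to one, the loss is therefore decreasing and $T(c)=T(c/\lambda)=t$. An accurate rule thus has $\Pp_t\{U=t\}\ge\gamma-o(1)$, uniformly over the $N$ values of $t$.

Let $\mathcal E_t$ be the event that the rule takes a pilot or stops at time $t$. At most $m+1$ of these events occur on any run, so some $t<N$ has $\Pp_\infty(\mathcal E_t)\le(m+1)/N$. Fix this $t$. The pilots taken before time $t$ are chosen without seeing $\xi_t$. Given the private randomness and $\xi_0,\ldots,\xi_{t-1}$, replace them by an $(\Id/K')$-normalized scheme on $X$ with output $z\in\R^m$. The event $\mathcal E_t$ is determined by $z$, the private randomness and $\xi_0,\ldots,\xi_t$.

The private randomness and $\xi_0,\ldots,\xi_t$ have the same law under $\Pp_t$ and $\Pp_\infty$. Given them, Lemma~\ref{lem:gauss} shows that the likelihood ratio of $z$ is
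\[
\frac{\varphi(z-A(z)\xi_t;\,x\,\Id)}{\varphi(z;\,c\,\Id)}\le(c/x)^{m/2}e^{\|z\|^2/(2c)}.
\]
Under $\Pp_t$, the vector $X$ has law $\mathcal N(0,c\,\Id/K')$ and is independent of $\xi_0,\ldots,\xi_{t-1}$. Hence $\|z\|^2/c\sim\chi^2_m$, and $\Pp_t\{\|z\|^2>2mc/\gamma\}\le\gamma/2$ by Markov's inequality. It follows that
\[
\gamma-o(1)\le\Pp_t(\mathcal E_t)\le\frac\gamma2+(c/x)^{m/2}e^{m/\gamma}\,\frac{m+1}{N}.
\]
Letting $K'\to\infty$ and then $x\uparrow c/\lambda$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}

\begin{proof}
The eligible times do not depend on $G$. List the losses at the eligible times with $L(t)>c$ in increasing order, as $c<x_1\le x_2\le\cdots$. The reconstructions with the first $j$ of these losses lie within $\sqrt{x_j}$ of $Y$, and hence within $2\sqrt{x_j}$ of the latest among them. Applying \eqref{eq:eligible} at that latest time gives $j\le bx_j/c$, where $b:=17\kappa\lambda$. Thus $c/x_j\le\min\{1,b/j\}$.

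The Chernoff bound gives $F_m(x)\le(ex/m)^{m/2}$ for all $x\ge0$. Since $L(N)=0$, a union bound yields
\[
\Pp\{L(\tilde U)>c\}\le\sum_jF_m(\tilde r/x_j)
\le\Bigl(\frac{e\tilde r}{mc}\Bigr)^{m/2}\int_0^\infty\min\{1,(b/y)^{m/2}\}\,dy
=\frac{\alpha}{3b}\cdot\frac{mb}{m-2}\le\alpha .
\]

Now suppose that Assumption~\ref{ass:strong} holds. By the definition of new times, some new time $t\le T(c/\lambda)$ has $\|\hat Y(t)-\hat Y(T(c/\lambda))\|^2\le c/\lambda$. This time satisfies $L(t)\le4c/\lambda$. For $R\ge\sqrt c$, every reconstruction within $2R$ of $\hat Y(t)$ then has loss at most $16R^2$. By Assumption~\ref{ass:strong}, the losses at distinct new times differ by more than $c/(\kappa\lambda)$. The count in \eqref{eq:eligible} is therefore at most
\[
1+16\kappa\lambda R^2/c\le17\kappa\lambda R^2/c,
\]
so $t$ is eligible. Consequently,
\[
\Pp\{\tilde U>T(c/\lambda)\}\le\Pp\{\|Z_t\|^2>\tilde r\}\le1-F_m\bigl(\lambda\tilde r/(4c)\bigr).
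\]
Condition \eqref{eq:slack} is equivalent to $\lambda\tilde r/(4c)\ge q_m(1-\beta)$, so the right side is at most $\beta$.
\end{proof}

\end{document}
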